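# The Exact Range of High-Order Estimates for Scalar Backward Stochastic Systems with Jumps on Infinite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract:** The infinite horizon maximum principle of Zheng and Shi rests on a weighted estimate of order $2k$ for a backward equation with jumps. We determine when this estimate holds for scalar equations with finite jump intensity and bounded deterministic monotonicity and Lipschitz moduli. One integral condition, the same for all $k\ge1$, is necessary and sufficient. When it fails, linear equations whose data have bounded weighted integral already violate the estimate.

For constant moduli, in the range where the extremal adjoint process decays in $L^1$ but not in $L^2$, we find every nonincreasing weight $w\le1$ on the martingale part that restores the estimate. There is an explicit exponent $r\ge2$ such that the exact requirements are $2k>r$, together with $w=O(1/\log t)$ if $r=2$ and $w\in L^{r/(r-2)}$ if $r>2$. For constant moduli with a nonzero modulus in the observed direction, we also find the exact threshold for perturbations dominated by an observed process.

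## 1 Introduction

Necessary conditions for the control of forward-backward systems are derived from a priori estimates for backward stochastic differential equations (BSDEs). Under partial observation the cost contains a likelihood ratio, and moments of order $2k>2$ are used. On infinite horizon, the constants must also be independent of the length of the time interval.

Two kinds of sufficient hypotheses are known. The first is monotonicity in $y$ that dominates the Lipschitz moduli. See Peng and Shi [13] and, with jumps, Yu [15], Kruse and Popier [9] and Luo et al. [11]. The second is integrability of the moduli in time. See Chen [4] and the recent $L^p$ theory with jumps of Luo et al. [12]. In the Brownian case, the $L^p$ estimates of Briand et al. [1] were extended to general weights by Li and Fan [10] and Zhang et al. [16]. In [10] the squared Lipschitz modulus enters the weight with a factor greater than $1/(2[(p-1)\wedge1])$.

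Zheng and Shi [17] studied a partially observed forward-backward system with jumps, and they regard the high-order estimates based on their Lemma 3.1 as their main contribution. For the backward part they impose monotonicity, square-integrability of the moduli, smallness of the jump modulus and, in the proof, a further dissipativity condition depending on $k$.

For scalar equations there is reason to hope for much weaker assumptions. Itô's formula for $|y|^p$ produces the factor $1/(2(p-1))$, which vanishes as $p\to\infty$. Moreover, Briand and Hu [2] obtained bounded solutions of strictly monotone Brownian equations for any Lipschitz constant. We show that this improvement is available for $y$ but not for the martingale part, and we measure the loss exactly. For scalar equations with finite jump intensity, our results are the following.

(1) For bounded time-dependent moduli, the estimate holds for the whole class of generators if and only if condition **(C)** below holds (Theorem 3.1). This condition does not involve $k$. Sufficiency follows from the classical energy method. The new part is necessity, for every $k$ and even for bounded data.

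(2) For constant moduli in the range (3.5), where **(C)** fails, we characterize the nonincreasing weights that restore the estimate (Theorem 3.2). For every other such weight we construct a bounded solution whose weighted energy is infinite almost surely.

(3) For constant moduli with $K_2>0$, we find the exact threshold for free terms dominated by an observed process (Theorem 3.3). The modulus of the hidden Brownian motion does not appear in it.

We know of no earlier necessity result of this kind for $k>1$, nor of the weight criterion in (2).

Section 2 fixes the setting and Section 3 contains the three theorems. Section 4 compares them with earlier work. Two longer proofs are placed in the Appendix.

## 2 Problem formulation and preliminaries

Let $W,\xi$ be one-dimensional Brownian motions. Let $N$ be a Poisson random measure with compensator $\nu(de)dt$, where $0<\lambda:=\nu(\mathcal E)<\infty$. The three are independent, and $(\mathcal F_t)$ is their augmented filtration. In [17], $\mathbb P$ is the reference probability and $\xi$ is the observation.

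We write $\mathbb E_\tau=\mathbb E[\,\cdot\,|\mathcal F_\tau]$, $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$, and $\tilde N_t=\tilde N(\mathcal E\times(0,t])$. The positive constants $c,C$ may change from line to line and never depend on the horizon.

Consider the scalar equation
$$-dy_t=g(t,y_t,z_t,\tilde z_t,\bar\gamma_t)dt-dM_t,\qquad dM_t=z_tdW_t+\tilde z_td\xi_t+\int_{\mathcal E}\gamma_{(t,e)}\tilde N(de,dt),\tag{2.1}$$
where $\bar\gamma_t=\int_{\mathcal E}\gamma_{(t,e)}\nu(de)$. Put $\zeta=(z,\tilde z,\gamma)$ and $|\zeta|^2=z^2+\tilde z^2+\int_{\mathcal E}\gamma^2d\nu$. The quadratic variation of $M$ is given by
$$d[M]_t=(z_t^2+\tilde z_t^2)dt+\int_{\mathcal E}\gamma_{(t,e)}^2N(de,dt).$$
A solution consists of a càdlàg adapted $y$ and a predictable $\zeta$ such that $\sup y^2+\int|\zeta|^2dt$ is integrable on bounded intervals.

Fix $\beta\in\mathbb R$ and bounded Borel functions $\mu$ and $K_1,K_2,\kappa\ge0$ of time, called the *moduli*. Set
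$$K^2=K_1^2+K_2^2+\lambda\kappa^2,\qquad \varphi_t=g(t,0,0,0,0),\qquad G_T=\int_0^Te^{-\beta t/2}|\varphi_t|dt.$$
Let $\mathcal G$ be the class of predictable generators with $G_T\in L^2$ for all $T<\infty$ that satisfy the following.

**(A1)** $g$ is Lipschitz in $y$ with some constant, and $(y-y')\big(g(t,y,\cdot)-g(t,y',\cdot)\big)\le\mu(t)|y-y'|^2$.

**(A2)** $g$ is Lipschitz in $z,\tilde z,\bar\gamma$ with constants $K_1(t),K_2(t),\kappa(t)$, respectively.

For $g\in\mathcal G$, equation (2.1) has a unique solution on $[0,T]$ for each terminal value in $L^2(\mathcal F_T)$. This is the Lipschitz existence theorem of [14], applied to $y_t+\int_0^t\varphi_sds$.

**Definition 2.1.** Let $k\ge1$ and let $w:[0,\infty)\to[0,1]$ be nonincreasing. We say that $\mathbf E(k,w)$ holds if there is a constant $C$ such that
$$\mathbb E\bigg[\sup_{t\le T}e^{-\beta kt}|y_t|^{2k}+\Big(\int_0^Tw(t)e^{-\beta t}d[M]_t\Big)^k\bigg]\le C\,\mathbb E\,G_T^{2k}\tag{2.2}$$
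for all $T<\infty$, all $g\in\mathcal G$, and the solution with $y_T=0$.

**Remark 2.1.** $\mathbf E(k,1)$ is the backward estimate of [17, Lemma 3.1], with the weights used in its proof, stated for the truncations that construct the solution. There $\mu=\mu_2$ and $K_3=\sqrt\lambda\,\kappa$. We absorb the forward state and the control into $\varphi$. The control term of that proof is recovered from
$$\int e^{-\beta t/2}K_4|u|\,dt\le\|K_4\|_{L^2}\Big(\int e^{-\beta t}u^2dt\Big)^{1/2}.$$

Multiplying $(y,\zeta,\varphi)$ by $e^{-\beta t/2}$ replaces $(\beta,\mu)$ by $(0,\mu+\beta/2)$. **In all lemmas and proofs we therefore take $\beta=0$.** We write $G=G_T$ and $y^*=\sup_t|y_t|$.

Our examples use the linear generators
$$g^\pm=\mu y+K_1z+K_2\tilde z\pm\kappa\bar\gamma+\varphi_t.\tag{2.3}$$
The equation is *homogeneous* if $\varphi=0$. A solution given up to a bounded stopping time $\sigma$ can be *closed* as follows. On $(\sigma,\sigma+1]$ set
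$$y_t=(\sigma+1-t)y_\sigma,\qquad\zeta_t=0,\qquad\varphi_t=y_\sigma-\mu(t)y_t,$$
and continue by zero. This adds at most $C_*|y_\sigma|$ to $G$, where $C_*=1+\|\mu\|_\infty$.

For constant moduli we define the convex function
$$\psi(p)=p\Big(\mu+\frac\beta2\Big)+\frac{p(p-1)}2(K_1^2+K_2^2)+\lambda\big(|1-\kappa|^p-1+p\kappa\big),\qquad p\in[1,2].$$
Thus $\psi(1)=\mu+\beta/2+2\lambda(\kappa-1)^+$ and $\psi(2)=\beta+2\mu+K^2$.

**Lemma 2.1.** *Along any solution with $g\in\mathcal G$,*
$$g=\alpha y+a_1z+a_2\tilde z+\theta\bar\gamma+\varphi,\tag{2.4}$$
*with bounded predictable coefficients satisfying $\alpha\le\mu$, $|a_i|\le K_i$ and $|\theta|\le\kappa$. Let*
$$d\Gamma^t_s=\Gamma^t_{s-}(\alpha\,ds+a_1dW_s+a_2d\xi_s+\theta\,d\tilde N_s),\qquad\Gamma_t^t=1.$$
*Then*
$$y_t=\mathbb E_t\Big[\Gamma_T^ty_T+\int_t^T\Gamma_s^t\varphi_sds\Big].\tag{2.5}$$
*For constant moduli and $p\in[1,2]$, the drift of $|\Gamma^t|^p$ is $|\Gamma^t|^p$ times*
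$$p\alpha+\tfrac{p(p-1)}2(a_1^2+a_2^2)+\lambda\big(|1+\theta|^p-1-p\theta\big)\le\psi(p).\tag{2.6}$$
*Equality holds for $g^-$.*

*Proof.* Difference quotients give (2.4). Itô's formula gives (2.5) and the drift. The jump term in (2.6) is convex in $\theta$, so it is largest at $\theta=\kappa$ or $\theta=-\kappa$. By concavity of $x^{p-1}$,
$$(1+\kappa)^p-|1-\kappa|^p=p\int_{|1-\kappa|}^{1+\kappa}x^{p-1}dx\le2p(1\wedge\kappa)(1\vee\kappa)^{p-1}\le2p\kappa.$$
Hence the maximum is attained at $-\kappa$. ∎

We also use the Garsia–Neveu lemma [6, Chapter VI]. Let $V$ be adapted, càdlàg and increasing, with $V_{0-}=0$. If $\mathbb E_\tau[V_T-V_{\tau-}]\le\mathbb E_\tau\Theta$ for all stopping times $\tau\le T$, then $\|V_T\|_k\le k\|\Theta\|_k$ for $k\ge1$.

**Lemma 2.2.** *Let $2\le m<2k$, $0\le w\le1$ and $\Xi\ge y^*$. Suppose that, for a constant $\Lambda$ and all stopping times $\tau\le T$,*
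$$\mathbb E_\tau\int_\tau^Tw|\zeta|^2dt\le\Lambda(\mathbb E_\tau\Xi^m)^{2/m}.$$
*Then*
$$\Big\|\int_0^Tw|\zeta|^2dt\Big\|_k+\Big\|\int_0^Tw\,d[M]\Big\|_k\le C_{k,m}(1+\Lambda)\|\Xi\|_{2k}^2.$$

*Proof.* Since $\Delta[M]=(\Delta y)^2\le4\Xi^2$, the Garsia–Neveu lemma applies to both integrals with $\Theta=4\Xi^2+\Lambda\sup_t(\mathbb E_t\Xi^m)^{2/m}$. Doob's inequality in $L^{2k/m}$ bounds $\|\Theta\|_k$. ∎

## 3 Sharp high-order estimates

### 3.1 A necessary and sufficient condition

The condition is the following.

**(C)** There is $\varepsilon>0$ such that
$$C_0:=\sup_{0\le S\le T<\infty}\int_S^T\big(\beta+2\mu(t)+(1+\varepsilon)K^2(t)\big)dt<\infty.$$

**Lemma 3.1.** *Under **(C)**, every solution with $g\in\mathcal G$ satisfies, for all stopping times $\tau\le T$,*
$$\mathbb E_\tau\Big[\sup_{\tau\le t\le T}y_t^2+\int_\tau^T|\zeta|^2dt\Big]\le C(\varepsilon,C_0)\,\mathbb E_\tau\big[y_T^2+G^2\big].\tag{3.1}$$

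*Proof.* The function $\rho(t)=\sup_{s\le t}\int_s^t(2\mu+(1+\varepsilon)K^2)$ is Lipschitz, takes values in $[0,C_0]$, and satisfies $\rho'\ge2\mu+(1+\varepsilon)K^2$ almost everywhere. Hence
$$2yg\le2\mu y^2+2K|y||\zeta|+2|y\varphi|\le\rho'y^2+\frac{|\zeta|^2}{1+\varepsilon}+2|y\varphi|.$$
Itô's formula gives
$$e^{\rho(t)}y_t^2+\int_t^Te^\rho d[M]\le e^{C_0}y_T^2+\int_t^Te^\rho\Big(\frac{|\zeta|^2}{1+\varepsilon}+2|y\varphi|\Big)ds-2\int_t^Te^\rho y_{s-}dM_s.\tag{3.2}$$
Put $\hat y=\sup_{[\tau,T]}|y|$. Conditioning (3.2) at $t=\tau$ gives
$$\mathbb E_\tau\int_\tau^T|\zeta|^2dt\le C\,\mathbb E_\tau[y_T^2+\hat yG].$$
Now take the supremum in (3.2). By the Burkholder–Davis–Gundy and Young inequalities, the last term contributes at most $\frac12\mathbb E_\tau\hat y^2+C\mathbb E_\tau\int_\tau^T|\zeta|^2dt$. Thus $\mathbb E_\tau\hat y^2\le C\mathbb E_\tau[y_T^2+\hat yG]$. Young's inequality yields (3.1). ∎

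For necessity, we first turn an $L^2$ example into one with a bounded terminal value supported on a single event. Put
$$F(t)=\int_0^t(2\mu+K^2)ds,\qquad A(t)=\int_0^tK^2ds.$$

**Lemma 3.2.** *Suppose that $C_1:=\sup_{s\le t}\int_s^t2\mu<\infty$. Let $L\ge1$, and let $[S,T]$ satisfy*
$$A(T)-A(S)=L,\qquad F(T)-F(t)\ge-1\quad\text{for }t\in[S,T].\tag{3.3}$$
*Then there are an event $D$ and a random variable $0\le\eta\le\mathbf 1_D$, both determined by the noise increments on $[S,T]$, such that the homogeneous solution for $g^+$ with $y_T=\eta$ satisfies*
$$\mathbb E\int_S^T|\zeta|^2dt\ge c\sqrt L\,\mathbb P(D),\qquad\mathbb P(D)\ge c_L>0.\tag{3.4}$$
*Here $c$ depends only on $\|\kappa\|_\infty$, and $c_L$ depends only on $\|\kappa\|_\infty$, $C_1$ and $L$.*

*Proof.* Let $\mathcal T$ be the linear map that sends a terminal value to the process $\zeta$ of the homogeneous solution, normed by $(\mathbb E\int_S^T|\zeta|^2dt)^{1/2}$. Apply Lemma 3.1 on $[S,T]$, with $\varepsilon=1$ and $C_0\le C_1+2L$. It gives $\|\mathcal T\|\le C_L$, with $C_L$ depending only on $C_1$ and $L$.

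For $g^+$ we have $\Gamma^S>0$ and $\mathbb E(\Gamma_t^S)^2=e^{F(t)-F(S)}$. The process
$$X_t=e^{F(T)-F(t)}\,\Gamma_t^S/\|\Gamma_T^S\|_2$$
is a homogeneous solution, with $\zeta_t=X_{t-}(K_1,K_2,\kappa)$ and $\mathbb EX_t^2=e^{F(T)-F(t)}$. By (3.3),
$$\|X_T\|_2=1,\qquad\|\mathcal TX_T\|\ge\sqrt{L/e}.$$

Let $d\mathbb Q=X_T^2d\mathbb P$. By Girsanov's theorem, the three noises remain independent under $\mathbb Q$. The Brownian motions acquire deterministic drifts, and the jump rate becomes $\lambda(1+\kappa)^2$. Therefore
$$\operatorname{Var}_{\mathbb Q}(\log X_T)=\int_S^T\big(K_1^2+K_2^2+\lambda(1+\kappa)^2\log^2(1+\kappa)\big)dt\le CL.$$
Put $\bar m=\mathbb E_{\mathbb Q}\log X_T$. For $j\in\mathbb Z$, let
$$D_j=\{j\le\log X_T-\bar m<j+1\},\qquad\pi_j=\mathbb Q(D_j)=\|X_T\mathbf 1_{D_j}\|_2^2.$$
Then $\sum_j(L+j^2)\pi_j\le CL$. The Cauchy–Schwarz inequality gives
$$\sum_j\sqrt{\pi_j}\le CL^{1/4},\qquad\sum_{|j|>J}\sqrt{\pi_j}\le C\sqrt{L/J}.$$
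Choose first $J$ large and then $d_L>0$ small, independently of the interval, so that
$$C_L\sum_{\pi_j<d_L}\sqrt{\pi_j}\le C_L\Big((2J+1)\sqrt{d_L}+C\sqrt{L/J}\Big)\le\tfrac12\sqrt{L/e}.$$
The triangle inequality now gives
$$\sum_{\pi_j\ge d_L}\|\mathcal T(X_T\mathbf 1_{D_j})\|\ge\tfrac12\sqrt{L/e}.$$
Hence some $j$ satisfies both $\pi_j\ge d_L$ and $\|\mathcal T(X_T\mathbf 1_{D_j})\|\ge cL^{1/4}\sqrt{\pi_j}$.

Take $D=D_j$ and $\eta=e^{-\bar m-j-1}X_T\mathbf 1_D$. Since $e^{-1}\le\eta\le1$ on $D$, the first inequality in (3.4) follows. Finally,
$$\mathbb EX_T^4=\exp\int_S^T\big(4K_1^2+4K_2^2+\lambda\kappa^2(2+\kappa)^2\big)dt\le e^{CL}.$$
Thus $\mathbb P(D)\ge\pi_j^2/\mathbb EX_T^4\ge d_L^2e^{-CL}$. ∎

**Theorem 3.1.** *For bounded deterministic moduli, the following are equivalent.*

*(a) Condition **(C)** holds.*

*(b) $\mathbf E(k,1)$ holds for every $k\ge1$.*

*(c) $\mathbf E(k,1)$ holds for some $k\ge1$.*

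*(d) For the linear generator $g^+$ and $y_T=0$, the quantity*
$$\mathbb E\Big[\sup_{t\le T}e^{-\beta t}y_t^2+\int_0^Te^{-\beta t}|\zeta_t|^2dt\Big]$$
*is bounded over all $T$ and all predictable $\varphi$ with $G_T\le1$ almost surely.*

*If these hold, $g\in\mathcal G$ and $G_\infty\in L^{2k}$, then (2.1) has exactly one solution on $[0,\infty)$ with $e^{-\beta t}\mathbb Ey_t^2\to0$. This solution satisfies (2.2) with $w=1$ and $T=\infty$.*

*Proof.* Assume (a). The case $k=1$ of (b) is (3.1). For $k>1$, (3.1) gives $y_t^2\le C\mathbb E_tG^2$, so $\|y^*\|_{2k}\le C\|G\|_{2k}$ by Doob's inequality. Lemma 2.2 with $m=2$ and $\Xi=y^*+G$ then gives (b). Clearly (b) implies (c), and (c) implies (d) by Jensen's inequality.

Suppose now that (d) holds and **(C)** fails.

*Step 1: selection of intervals.* Close the deterministic solution $y_s=\exp\int_s^t\mu$ at time $t$. By (d), this shows that $C_1<\infty$.

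Fix $L\ge1$ and $t_0\ge0$, and put $F_L=F+A/L$. Since **(C)** fails and the moduli are bounded, the increments of $F_L$ on $[t_0,\infty)$ are unbounded above. Choose $t_0\le s<T$ such that $F_L(T)-F_L(s)\ge C_1+2L$ and $T$ maximizes $F_L$ on $[s,T]$. Then $A(T)-A(s)\ge L$.

Pick $S\in[s,T)$ with $A(T)-A(S)=L$. For $t\in[S,T]$,
$$F(T)-F(t)\ge-\big(A(T)-A(t)\big)/L\ge-1.$$
Since $t_0$ is arbitrary, there are intervals $[S_n,T_n]$ satisfying (3.3), with $S_1\ge1$ and $S_{n+1}\ge T_n+2$.

*Step 2: one trial.* Let $D_n,\eta_n,y^n$ be given by Lemma 3.2 on $[S_n,T_n]$. The solution $y^n$ depends only on the noise increments there, so $y^n_{S_n}$ is a constant. Put
$$\varsigma_n=\operatorname{sgn}\Big(\xi_{S_n}-\xi_{S_n-1}-\int_{S_n-1}^{S_n}K_2dt\Big).$$
On $[S_n-1,S_n]$ take the homogeneous solution with terminal value $\varsigma_ny^n_{S_n}$. By (2.5), Girsanov's theorem and symmetry, it starts from zero. Continue it by $\varsigma_ny^n$ and close it at $T_n$.

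The resulting solution vanishes outside $(S_n-1,T_n+1)$. Its free term satisfies $\int|\varphi|dt\le C_*\mathbf 1_{D_n}$.

*Step 3: repetition until the first success.* Let $I_n$ be the indicator that none of $D_1,\dots,D_{n-1}$ occurs. Multiply the $n$-th trial by $I_n$ and sum over $n\le n_0$. This gives a solution with zero terminal value and $G\le C_*$. By independence and (3.4),
$$\mathbb E\int|\zeta|^2dt\ge c\sqrt L\sum_{n\le n_0}\mathbb E[I_n]\,\mathbb P(D_n)=c\sqrt L\;\mathbb P\Big(\bigcup_{n\le n_0}D_n\Big).$$
Since $\mathbb P(D_n)\ge c_L$, the last probability tends to one as $n_0\to\infty$. As $L$ is arbitrary, dividing the solution by $C_*$ contradicts (d). The equivalence follows.

For the last assertion, let $y^{(n)}$ solve (2.1) with $y^{(n)}_n=0$, and extend it by zero. For $n'>n$, the difference $y^{(n')}-y^{(n)}$ solves an equation of the class $\mathcal G$ with free term $\varphi\mathbf 1_{(n,n']}$. By (b), the sequence is Cauchy in the norms of (2.2). Its limit solves (2.1), satisfies the estimate, and has $\|\sup_{t\ge n}|y_t|\|_{2k}\to0$. For uniqueness, apply (3.1) to the difference of two solutions and let $T\to\infty$. ∎

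**Remark 3.1.** Step 1 is a rising sun argument. Deducing an exponential margin from an integral bound is in the spirit of Datko's theorem [5]. Chaining independent trials is a classical device for martingale inequalities; compare Burkholder [3]. We shall also use that, when $K_1=\kappa=0$, all the examples above are adapted to $\xi$ alone.

### 3.2 Exact weights beyond the threshold

From now on the moduli are constant. If $K>0$, then **(C)** means $\psi(2)<0$. If $\psi(1)>0$, even $y_0$ is unbounded over bounded data: for $g^-$, the terminal value $\operatorname{sgn}\Gamma_T^0$ gives $y_0=e^{\psi(1)T}$. We study the range
$$\psi(1)<0\le\psi(2).\tag{3.5}$$
By convexity, $\psi$ has exactly one zero $q\in(1,2]$. Define
$$r=\frac q{q-1}\ge2,\qquad
\mathcal N(w)=\begin{cases}\displaystyle\sup_{t\ge0}w(t)\log(3+t),&r=2,\\[2mm] \displaystyle\Big(\int_0^\infty w^{r/(r-2)}dt\Big)^{1-2/r},&r>2.\end{cases}$$

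**Lemma 3.3.** *Assume (3.5) and $2k>r$. For all $g\in\mathcal G$, all nonincreasing $w$ with values in $[0,1]$, and $y_T=0$, we have $\|y^*\|_{2k}\le C\|G\|_{2k}$ and*
$$\Big\|\int_0^Tw|\zeta|^2dt\Big\|_k+\Big\|\int_0^Tw\,d[M]\Big\|_k\le C\big(1+\mathcal N(w)\big)\|G\|_{2k}^2.$$
*The constant depends only on $k$, $\lambda$ and the moduli.*

The matching examples come from one homogeneous solution. With $\beta=0$, put $\chi=\operatorname{sgn}(1-\kappa)|1-\kappa|^{q-1}-1$ and
$$R_t=\big(\lambda\kappa\chi-\mu-(q-1)(K_1^2+K_2^2)\big)t+(q-1)(K_1W_t+K_2\xi_t)+\chi\tilde N_t.$$
Let $dX=X_-dR$ and $X_0=1$. Substitution shows that $X$ is a homogeneous solution for $g^-$.

Let $\Gamma^0$ be the adjoint process of $g^-$. The processes $|\Gamma^0|^{q-1}$ and $|X|$ have the same jump factors and the same Brownian exponents. Their exponential rates between jumps differ by $\psi(q)=0$. They are therefore equal, and
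$$\mathbb E|X_t|^p=\exp\big(t\,\psi(p/(r-1))\big),\qquad r-1\le p\le r.\tag{3.6}$$

**Lemma 3.4.** *Assume (3.5). There are $c,C>0$, depending only on $\lambda$ and the moduli, with the following property. Let $w$ be as above and $0\le S<T$. If $r=2$, assume also $T\ge\max(2S,C)$. Then, for a suitable $\varphi$, the equation with generator $g^-$ has a solution that vanishes outside $(S,T+1)$ and depends only on the noise increments on $[S,T]$. It satisfies $y^*+G_\infty\le C$ and, with probability at least $c$,*
$$\int_S^Tw|\zeta|^2dt\ge\begin{cases}c\,w(T)\log T,&r=2,\\ c\big(\int_S^Tw^{r/(r-2)}dt\big)^{1-2/r},&r>2.\end{cases}$$

Both lemmas are proved in the Appendix.

**Theorem 3.2.** *Let the moduli be constant and satisfy (3.5). Let $k\ge1$, and let $w:[0,\infty)\to[0,1]$ be nonincreasing.*

*(i) $\mathbf E(k,w)$ holds if and only if $2k>r$ and $\mathcal N(w)<\infty$. In particular, the estimate for $y$ alone holds if and only if $2k>r$.*

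*(ii) If $\mathcal N(w)=\infty$, then for some $\varphi$ with $G_\infty\le1$, the equation with generator $g^-$ has a solution on $[0,\infty)$ with the following properties. It satisfies $e^{-\beta t/2}|y_t|\le1$, it vanishes at a deterministic sequence of times tending to infinity, and*
$$\int_0^\infty w(t)e^{-\beta t}|\zeta_t|^2dt=\infty\quad\text{almost surely.}$$

*(iii) Let $2k>r$ and $w=1$. As $T\to\infty$, the best constant in (2.2) for the horizon $T$ has exact order $(\log T)^k$ if $r=2$, and $T^{k(1-2/r)}$ if $r>2$.*

*Proof.* We begin with (ii). Since $\mathcal N(w)=\infty$, Lemma 3.4 provides solutions $y^n$ on successive intervals $[S_n,T_n+1]$, with $S_{n+1}=T_n+1$, such that
$$\mathbb P\Big(\int_{S_n}^{T_n}w|\zeta^n|^2dt\ge4^n\Big)\ge c.$$
These events are independent, so almost surely infinitely many occur. With $C$ from Lemma 3.4, the solution $y=C^{-1}\sum_{n\ge1}2^{-n}y^n$ has the stated properties.

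Sufficiency in (i) is Lemma 3.3. The necessity of $\mathcal N(w)<\infty$ follows from (ii), because $\mathbb E\int w\,d[M]=\mathbb E\int w|\zeta|^2dt$.

To see that $2k>r$ is necessary, close $X$ at time $T$, so that $G\le C_*|X_T|$.

- If $2k<r$, then (3.6) with $p=\max(2k,r-1)$ gives $\|G\|_{2k}\to0$ as $T\to\infty$, whereas $y_0=1$.
- If $2k=r$, then $|X|^r$ is a nonnegative martingale with mean one. It tends to zero because $\mathbb E|X_t|^{r-1}\to0$. It is thus not uniformly integrable, so $\mathbb E\sup_t|X_t|^r=\infty$, whereas $\|G\|_r\le C_*$.

In both cases (2.2) fails.

For the upper bound in (iii), use Lemma 3.3 with the weight $\mathbf 1_{[0,T]}$. For the lower bound, use Lemma 3.4 on $[0,T-1]$ and Jensen's inequality. ∎

**Remark 3.2.** Take $\beta=0$ and $g=-y+2z+\varphi$. Then $\psi(p)=2p^2-3p$ and $r=3$. The estimate for $y$ holds exactly for $2k>3$. For these $k$, the weight $(1+t)^{-a}$ restores the full estimate exactly for $a>1/3$. At $a=1/3$ there is a solution with $|y|\le1$ and $\int_0^\infty|\varphi|dt\le1$ whose weighted energy is infinite almost surely.

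### 3.3 Perturbations by observed controls

Suppose that the control enters only the backward equation, in a Lipschitz way. The difference of two backward states then has a free term bounded by a multiple of the difference of the controls, and that bound is adapted to $\xi$.

Accordingly, we say that $\mathbf E^\xi(k)$ holds if (2.2) is true with $w=1$ and with $G_T$ replaced by
$$G^u=\int_0^Te^{-\beta t/2}|u_t|dt,$$
whenever $|\varphi|\le|u|$ and $u$ is predictable for the filtration of $\xi$. The generator itself may depend on all three noises.

**Theorem 3.3.** *Let the moduli be constant with $K_2>0$, and let $k\ge1$. Then $\mathbf E^\xi(k)$ holds if and only if*
$$\beta+2\mu+K_2^2+4\lambda(\kappa-1)^+<0.\tag{3.7}$$

*Proof.* Put $\mu'=\psi(1)$, so that (3.7) reads $2\mu'+K_2^2<0$.

*Sufficiency.* We may assume $G^u\in L^{2k}$. In the filtration of $\xi$, solve
$$-dY=(\mu'Y+K_2|Z|+|u|)dt-Z\,d\xi,\qquad Y_T=0.$$
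Then $Y$ is continuous and nonnegative. By (2.6) with $p=1$, the nonnegative process
$$|\Gamma_s^t|Y_s+\int_t^s|\Gamma_v^t||u_v|dv$$
has drift at most $|\Gamma^t|(a_2Z-K_2|Z|)\le0$. It is therefore a supermartingale, and (2.5) gives $|y_t|\le Y_t$.

The equation for $Y$ has moduli $(\mu',0,K_2,0)$, which satisfy **(C)**. Hence $\Xi=Y^*+G^u$ satisfies $\|\Xi\|_{2k}\le C\|G^u\|_{2k}$. The drift of $Y^2$ is at least $-(2\mu'+K_2^2)Y^2-2Y|u|$, so
$$\mathbb E_\tau\int_\tau^TY^2dt\le C\,\mathbb E_\tau\Xi^2.$$
The drift of $y^2$ is
$$|\zeta|^2-2yg\ge\tfrac12|\zeta|^2-Cy^2-2|y\varphi|.\tag{3.8}$$
Thus $\mathbb E_\tau\int_\tau^T|\zeta|^2dt\le C\mathbb E_\tau\Xi^2$. This proves the case $k=1$, and Lemma 2.2 gives the others.

*Necessity.* If (3.7) fails, then **(C)** fails for $(\mu',0,K_2,0)$, because $K_2>0$. By Theorem 3.1 and Remark 3.1, there are $\xi$-adapted solutions of
$$-dY=(\mu'Y+K_2Z+u)dt-Z\,d\xi,\qquad Y_T=0,$$
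with $G^u\le1$ and $\mathbb E[Y^{*2}+\int_0^TZ^2dt]$ arbitrarily large. If $\kappa\le1$, then $\mu'=\mu$, and these solutions refute $\mathbf E^\xi(k)$.

If $\kappa>1$, put $x_t=(-1)^{N(\mathcal E\times(0,t])}$ and $y=xY$. Then $z=0$, $\tilde z=x_-Z$ and $\gamma=-2y_-$. Since $\mu'+2\lambda=\mu+2\lambda\kappa$, the process $y$ solves (2.1) with generator $g^-$ and $\varphi=x_-u$. As $|y|=|Y|$ and $|\tilde z|=|Z|$, the estimate fails again. ∎

## 4 Comparison with existing results and conclusion

Assumption (A8) of [17] implies **(C)** with $\varepsilon=1$. For the backward estimate, one can therefore drop the square-integrability of $K_0,\dots,K_3$, the smallness of $K_3$, and the dissipativity condition depending on $k$. The factor $2$ in front of the squared moduli in (A8) can be replaced by any number greater than one. The inequality is then needed only in the integrated form **(C)**. Theorem 3.1 shows that, for bounded moduli, no further weakening is possible.

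For bounded moduli, both kinds of hypotheses recalled in the Introduction are special cases of **(C)**. Under dominating monotonicity, its integrand is nonpositive. If $\beta=0$ and $\mu^++K^2$ is integrable, its integrand has an integrable positive part. The necessity proof uses a generator that is nondecreasing in $\bar\gamma$, so assuming the usual comparison condition would not help.

For constant moduli with $\kappa=0$ and $K>0$, write $p=2k$. Theorems 3.1 and 3.2 show that the estimate for $y$ holds whenever $-(\beta+2\mu)>K^2/(p-1)$. The full estimate, however, requires $-(\beta+2\mu)>K^2$ for every $p\ge2$. So in horizon-independent estimates such as those of [10], neither the cutoff $(p-1)\wedge1$ nor the strict margin can be removed, even for scalar linear equations.

Theorem 3.3 identifies what a small jump modulus provides for observed perturbations. Hidden jumps do not affect the threshold as long as $K_3\le\sqrt{\nu(\mathcal E)}$. Beyond that value they shift it by exactly $4\lambda(\kappa-1)$.

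Our examples lie outside the assumptions of [17]. They show where its backward estimate ends, and we do not claim that the maximum principle itself fails there. Unbounded or random moduli, and the weight problem at the boundary $\psi(1)=0$, are not treated.

## Appendix

*Proof of Lemma 3.3.* We may assume $G\in L^{2k}$. Put $\Xi=y^*+G$, and let $\tau\le T$ be a stopping time. Local martingales are removed by localization. This is legitimate because each test function below is dominated by a constant plus an integrable power of $\Xi$.

*Step 1: the estimate for $y$.* By (2.6), $|\Gamma^t|^q$ is a supermartingale. Thus
$$\mathbb P\big(\sup_s|\Gamma_s^t|>x\,\big|\,\mathcal F_t\big)\le x^{-q}.$$
For $p\in(r,2k)$, the conjugate exponent of $p$ is less than $q$. Hence (2.5) and Hölder's inequality give $|y_t|\le C(\mathbb E_tG^p)^{1/p}$. Doob's inequality yields $\|\Xi\|_{2k}\le C\|G\|_{2k}$.

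*Step 2: test functions.* Let
$$\Psi(x)=\sum_{i=1}^2c_i|x|^{p_i}/p_i,\qquad c_1=1,\quad c_2\ge0,\quad p_i\in(1,2).$$
Its Legendre transform $\Phi$ is nonnegative, convex and $C^2$, with $\Phi'=(\Psi')^{-1}$. We claim that, with $x=\Phi'(y)$,
$$\text{drift of }\Phi(y)\ \ge\ -\sum_i\frac{c_i\psi(p_i)}{p_i}|x|^{p_i}-|x\varphi|.\tag{A.1}$$
By (2.4), this drift equals
$$-\alpha xy-x\varphi+\Big[\tfrac12\Phi''(y)(z^2+\tilde z^2)-x(a_1z+a_2\tilde z)\Big]+\int_{\mathcal E}\big[\Phi(y+\gamma)-\Phi(y)-(1+\theta)x\gamma\big]d\nu.$$
The claim is clear at $y=0$. Otherwise $\Phi''(y)=1/\Psi''(x)$, and the first bracket is at least $-\frac12(a_1^2+a_2^2)x^2\Psi''(x)$. For the second bracket, use
$$\Phi(y)=xy-\Psi(x),\qquad\Phi(y+\gamma)\ge(1+\theta)x(y+\gamma)-\Psi((1+\theta)x).$$
These bound it below by $\theta xy+\Psi(x)-\Psi((1+\theta)x)$. Finally,
$$xy=\sum_ic_i|x|^{p_i},\qquad x^2\Psi''(x)=\sum_ic_i(p_i-1)|x|^{p_i}.$$
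Collecting terms and using (2.6) gives (A.1).

*Step 3: the case $r>2$.* Since $q<2$, we can fix $p\in(1,q)$ with $p\ge2(q-1)$. Then $\psi(p)<0$ and $r-p(r-1)>0$. Put $v(t)=w(\lfloor t\rfloor)\ge w(t)$. For $\ell>0$, define
$$\delta_n=\ell\,w(n)^{1/(r-2)},\qquad\Psi_n(x)=\frac{|x|^q}q+\delta_n^{\,r-p(r-1)}\frac{|x|^p}p.$$
The $\Psi_n$ are nonincreasing in $n$. Their transforms therefore satisfy
$$0\le\Phi_n(y)\le\Phi_{n+1}(y)\le|y|^r/r,\qquad|\Phi_n'(y)|\le|y|^{r-1}.$$
If $\delta_n>0$, put $\vartheta=|\Phi_n'(y)|/\delta_n^{r-1}$. Then $|y|=\delta_n(\vartheta^{q-1}+\vartheta^{p-1})$, and so $y^2\le4\delta_n^2(1+\vartheta^p)$. By (A.1), the drift of $\Phi_n(y)$ is at least
$$\frac{|\psi(p)|}p\Big(\frac14\delta_n^{r-2}y^2-\delta_n^r\Big)-|y|^{r-1}|\varphi|.$$
This bound also holds if $\delta_n=0$.

Apply Itô's formula to $\Phi_{\lfloor t\rfloor}(y_t)$. The changes of test function at integer times are nonnegative. With $\Sigma=\sum_{n\ge0}w(n)^{r/(r-2)}$, we obtain
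$$\mathbb E_\tau\int_\tau^Tvy^2dt\le C\ell^{2-r}\,\mathbb E_\tau\Xi^r+4\ell^2\Sigma.$$
Minimize over rational $\ell$ and use $\Sigma^{1-2/r}\le1+\mathcal N(w)$. This gives
$$\mathbb E_\tau\int_\tau^Tvy^2dt\le C\big(1+\mathcal N(w)\big)(\mathbb E_\tau\Xi^m)^{2/m},\qquad m:=r.\tag{A.2}$$

*Step 4: the case $r=2$.* Fix $h\in(0,1]$ with $m:=2+h<2k$. Now put $v(t)=1/\log(3+\lfloor t\rfloor)$, so that $w\le\mathcal N(w)v$. Let $h_n=hv(n)$ and $\Xi_1=1\vee\Xi$.

Since $\psi(2)=0$, convexity gives $\psi(p)\le(2-p)\psi(1)$. Apply (A.1) with the single exponent $p=(2+h_n)/(1+h_n)$. It shows that the drift of $|y|^{2+h_n}$ is at least
$$|\psi(1)|\,h_n|y|^{2+h_n}-3\,\Xi_1^{m-1}|\varphi|.$$
At time $n+1$, the change of exponent lowers the test function by at most $\Xi_1^{2+h_n}-\Xi_1^{2+h_{n+1}}$. These losses sum to at most $\Xi_1^m$. Also, by considering whether $|y|\ge1/(3+n)$, we have
$$y^2\le(3+n)^{-2}+e^h|y|^{2+h_n}.$$
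Itô's formula therefore gives $\mathbb E_\tau\int_\tau^Tvy^2dt\le C(1+\mathbb E_\tau\Xi^m)$.

The triple $(y,\zeta,\varphi)/\ell$ satisfies the same linearized equation. Applying the last bound to it and minimizing over rational $\ell>0$, we get
$$\mathbb E_\tau\int_\tau^Tvy^2dt\le C(\mathbb E_\tau\Xi^m)^{2/m}.\tag{A.3}$$

*Step 5: the martingale part.* In both cases $v$ is a nonincreasing step function with values in $[0,1]$. Its steps lower $v(t)y_t^2$ by at most $\Xi^2$ in total. Itô's formula and (3.8) give
$$\mathbb E_\tau\int_\tau^Tv|\zeta|^2dt\le C\,\mathbb E_\tau\Big[\int_\tau^Tvy^2dt+\Xi^2\Big].$$
By (A.2) or (A.3), Lemma 2.2 applies with $\Lambda=C(1+\mathcal N(w))$. Together with Step 1, this proves the lemma. ∎

*Proof of Lemma 3.4.* We add a small independent noise to the equation of $X$. The result is an affine equation of the type studied by Kesten [8] and Goldie [7], although their tail theorems are not needed.

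Choose a unit vector $(b_1,b_2)$ orthogonal to $(K_1,K_2)$. The Brownian motion $B=b_1W+b_2\xi$ is independent of $R$. For a bounded deterministic function $\delta\ge0$, let
$$dY_t=Y_{t-}dR_t+\delta(t)dB_t,\qquad Y_S=0.$$
By orthogonality, $Y$ is a homogeneous solution for $g^-$, and
$$|\zeta_t|^2=c_0Y_{t-}^2+\delta(t)^2,\qquad c_0=(q-1)^2(K_1^2+K_2^2)+\lambda\chi^2.\tag{A.4}$$
Here $c_0>0$, because (3.5) forces $K>0$, and $\chi=0$ only if $\kappa=0$.

Let $\sigma=\inf\{t\ge S:|Y_t|\ge1\}\wedge T$. Then $|Y|\le1\vee|1+\chi|$ on $[S,\sigma]$. Closing $Y$ at $\sigma$ gives a solution with the required support, measurability and bounds. By (3.6) with $p=r$, the terms coming from $R$ contribute no drift to $|Y|^r$. Thus
$$\mathbb P(\sigma<T)\le\mathbb E|Y_\sigma|^r=\frac{r(r-1)}2\,\mathbb E\int_S^\sigma\delta^2|Y|^{r-2}dt.\tag{A.5}$$

*The case $r>2$.* Put $p=\max(2,r-1)<r$. Let $X_{s,t}$ be the stochastic exponential of $R$ started at time $s$. Given $R$, the variable $Y_t$ is centered Gaussian with variance $\int_S^tX_{s,t}^2\delta(s)^2ds$. Minkowski's inequality and (3.6) give
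$$\|Y_t\|_p^2\le C\int_S^te^{-c(t-s)}\delta(s)^2ds.$$
Young's convolution inequality in $L^{r/2}$ gives $\int_S^T\|Y_t\|_p^rdt\le C\int_S^T\delta^rdt$. Since $r-2\le p$, Hölder's inequality and (A.5) yield
$$\mathbb P(\sigma<T)\le C_2\int_S^T\delta^rdt.$$
Let $I=\int_S^Tw^{r/(r-2)}dt$, which we may assume positive. Take $\delta=(2C_2I)^{-1/r}w^{1/(r-2)}$. Then $\sigma=T$ with probability at least $1/2$. On that event, (A.4) gives
$$\int_S^Tw|\zeta|^2dt\ge\int_S^Tw\delta^2dt=cI^{1-2/r}.$$

*The case $r=2$.* Take $\delta^2=1/(2(T-S))$ and put $U=Y^2/\delta^2$. By (A.5), $\mathbb P(\sigma<T)\le1/2$ and
$$\mathbb EU_\sigma=\mathbb E(\sigma-S)\ge(T-S)/2.$$
The process $U$ has drift one. Its continuous martingale part has quadratic variation density $4(K_1^2+K_2^2)U^2+4U$, and its jumps are $((1+\chi)^2-1)U_-$.

Let $H(x)=(1+x)\log(1+x)-x$ for $x\ge0$. This function is convex and increasing, and
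$$H''(x)=\frac1{1+x},\qquad H(x')-H(x)-H'(x)(x'-x)\le\frac{(x'-x)^2}{1+x}.$$
Hence the drift of $H(U)$ is at most $CU$. By Jensen's inequality,
$$H\Big(\frac{T-S}2\Big)\le\mathbb EH(U_\sigma)\le C\,\mathbb E\int_S^\sigma U\,dt.$$
Multiply by $\delta^2$ and use (A.4). For large $T\ge2S$, this gives
$$\mathbb E\int_S^T|\zeta|^2dt\ge c\log T.$$
On the other hand, Lemma 3.3 with $k=2$ and the weight $\mathbf 1_{[0,T]}$ gives $\|\int_S^T|\zeta|^2dt\|_2\le C\log T$. The Paley–Zygmund inequality now shows that $\int_S^T|\zeta|^2dt\ge c\log T$ with probability at least $c$. Since $w\ge w(T)$ on $[S,T]$, the lemma follows. ∎
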